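# Exact Phase Transition of the Difference-of-Convex Elastic Net beyond the Donoho–Tanner Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference-of-convex elastic net (DCEN) of Yu and Huang adds a ridge term to the nonconvex measure $\ell_1-\alpha\ell_2$. The known guarantees for these models do not say whether they need fewer measurements than basis pursuit. This work determines their exact phase transition for Gaussian measurements, at every sparsity ratio, in explicit parameter ranges where $\alpha$ is proportional to the square root of the sparsity. The threshold is given by a scalar formula and lies strictly below the Donoho–Tanner curve. For Gaussian amplitudes it saves up to 21% of the measurements at density $0.1$, and 45% in the sparse limit. In a smaller parameter range, the signal is the only stationary point as soon as the same threshold is crossed. The DC algorithm then finds it from any starting point, in a number of steps independent of the dimension. A suitable ridge extends these conclusions to all signals whose $\ell_1/\ell_2$ ratio is of maximal order, and we identify the sharp window of ridge weights for which this happens.

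## I. Introduction

Compressed sensing asks for an $s$-sparse vector $\bar x\in\mathbb R^n$ to be recovered from $m<n$ measurements $y=A\bar x$ [1]. For basis pursuit (BP) and a Gaussian matrix, the number of measurements required is known exactly. When $s/n\to\rho$ and $m/n\to\delta$, recovery succeeds above the Donoho–Tanner (DT) curve and fails below it [2]–[4]. Nonconvex sparsity measures are meant to cross this curve.

Separable measures have been studied most. For $\ell_p$ minimization there are rigorous bounds, which become sharp as $m/n\to1$ [5]. Thresholds for the SCAD, minimax concave and log-sum penalties have been derived by the replica method [6]–[8]. Message passing with nonconvex shrinkage [9], [10] and reweighted BP [11] can cross the DT curve, but those guarantees concern particular algorithms rather than the minimizers of a nonconvex program. Loh and Wainwright [12] control all stationary points of such programs, with sample sizes specified up to constants.

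The main nonseparable measures are the ratio $\ell_1/\ell_2$ [13], [14] and the difference $\ell_1-\alpha\ell_2$ [15], [16]. Their theory rests on restricted isometry, restricted eigenvalue and null space conditions [14], [15], [17]–[19]. To our knowledge, none of these conditions locates the transition or is known to hold below the DT curve. The closest precise analysis is due to Stojnic [20]. He applied Gaussian comparison, at fixed norm and overlap, to a noisy $\ell_1-\alpha\ell_2$ problem with $\alpha\asymp\sqrt n$, and evaluated the resulting error predictions numerically.

Combining the difference measure with the elastic net [21], Yu and Huang [22] introduced the constrained DCEN problem
$$\min_x\ \gamma(\|x\|_1-\alpha\|x\|_2)+(1-\gamma)\|x\|_2^2\quad\text{s.t.}\quad Ax=y. \tag{1}$$
They gave sufficient conditions for recovery and showed that the DC algorithm (DCA) for the penalized form converges to a stationary point. This leaves open how many measurements (1) needs, whether the stationary point is the signal, and what the ridge contributes.

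We study these questions for a matrix $A$ with independent $N(0,1)$ entries and a deterministic signal, in the limit
$$\frac sn\to\rho\in(0,1),\qquad \frac mn\to\delta\in(0,1),\qquad \tau_n:=\frac{\|\bar x\|_1}{\sqrt s\,\|\bar x\|_2}\to\tau .$$
We allow $\alpha>1$ and hold fixed the nonnegative numbers
$$a=\frac{\alpha}{\sqrt s},\qquad b=\frac{2(1-\gamma)\|\bar x\|_2}{\gamma\sqrt s}.$$
After rescaling, $\|\bar x\|_2=1$ and the objective of (1) becomes
$$R(x)=\frac{\|x\|_1}{\sqrt s}-a\|x\|_2+\frac b2\|x\|_2^2 .$$
Put $\mu=a-b$ and $\kappa^2=1-2\mu\tau+\mu^2$, and assume $\kappa>0$. With $G\sim N(0,1)$, our threshold is
$$\delta_*(\rho,\kappa)=\min_{\lambda\ge0}\Big\{\rho(1+\kappa^2\lambda^2)+(1-\rho)\,\mathbb E(|G|-\lambda)_+^2\Big\}. \tag{2}$$
It increases strictly with $\kappa$, and $\delta_*(\rho,1)$ is the DT curve.

Formula (2) is the statistical dimension [4] of a linearized problem, and is the analogue of the local stability threshold in [6]. The difficulty is to exclude distant competitors without spending any further measurements. We do so by proving that the $\ell_1$ norm retains a definite curvature on the feasible set at the critical value of $\delta$. The contributions are as follows.

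1. For Gaussian, Laplace and other Gaussian scale mixture amplitudes, (2) is the exact threshold for global minimization of (1) in an explicit range of $\mu$ (Theorem 7(a)). If $\tau\le1/2$, this range contains the best possible penalty built from the two norms, and we also obtain the exact threshold of $\ell_1/\ell_2$ (Corollary 8).
2. For the same amplitudes and $b\le a\le\tau/8$, the signal is the only stationary point above (2), and is not stationary below it (Theorems 3 and 7(b)).
3. For every signal with $\tau>0$, the same dichotomy holds strictly below the DT curve when $a$ is small and $1-p^2<b/a<1$, with $p$ defined in (4). Neither end of this window can be moved (Theorems 10 and 11).
4. In the settings of items 2 and 3, DCA recovers the signal exactly in $O((\delta-\delta_*)^{-2})$ steps. With noisy data, every stationary point of the penalized problem is close to the signal (Theorems 13 and 14).

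Section II proves the basic growth inequality and the local threshold. Section III treats scale mixtures, Section IV arbitrary signals, and Section V the algorithm and noise. Section VI concludes.

## II. Local Recovery Properties of DCEN

### A. Notation and tools

We write $\|\cdot\|$ for the Euclidean norm, $S$ for the support of $\bar x$, and $\operatorname{clip}$ for the projection onto $[-1,1]$. The abbreviation w.h.p. means with probability tending to one.

From now on $\delta_*=\delta_*(\rho,\kappa)$, $\lambda$ is the minimizer in (2), and $M_k=\mathbb E(|G|-\lambda)_+^k$. The function in (2) is strictly convex, with value $1$ and negative slope at $0$. Hence $\lambda>0$, $\delta_*<1$, and
$$\rho\kappa^2\lambda=(1-\rho)M_1. \tag{3}$$
Define
$$j=\frac{\lambda M_2}{M_1},\qquad K^2=\frac{\delta_*}{\rho\lambda^2}=\kappa^2+\frac{1+\kappa^2j}{\lambda^2},\qquad p=\frac{\tau-\mu}{K},\qquad \Delta=\frac{\sqrt\delta-\sqrt{\delta_*}}{4\lambda\sqrt\rho}. \tag{4}$$
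Since $\kappa^2=1-\tau^2+(\tau-\mu)^2$, we have $|p|<1$, and $W_0:=K\sqrt{1-p^2}$ satisfies $W_0^2=K^2-\kappa^2+1-\tau^2$.

For $x\in\mathbb R^n$ write $h=x-\bar x$, $t=\|h\|$ and $r=\|x\|$. Let $\vartheta\in[0,\pi]$ be the angle between $x$ and $\bar x$, and put $x_\parallel=r\cos\vartheta$ and $x_\perp=r\sin\vartheta$. With the planar unit vectors $u=(x_\parallel-1,x_\perp)/t$ and $e=(-p,\sqrt{1-p^2})$, set
$$F=\frac{\|x\|_1}{\sqrt s}-\tau_n-\mu\langle\bar x,h\rangle,\qquad N=\frac{\|Ah\|}{\lambda\sqrt s},$$
$$D=\frac{Kt}2\|u-e\|^2=Kt-W_0x_\perp+(\tau-\mu)(x_\parallel-1).$$
Thus $D\ge0$ everywhere and $N=0$ on the feasible set.

Let $\partial R(x)$ consist of the vectors $\zeta=\xi/\sqrt s-a\omega+bx$ with $\xi\in\partial\|x\|_1$ and $\omega\in\partial\|x\|_2$. At $x=0$ we take $\cos\vartheta=\langle\omega,\bar x\rangle$. A feasible point is *stationary* if some $\zeta\in\partial R(x)$ is orthogonal to $\ker A$. Every local minimizer is stationary.

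We use two Gaussian comparison results, in which $g\in\mathbb R^n$ and $g'\in\mathbb R^m$ are independent standard Gaussian vectors. For a compact subset $\mathcal T$ of the unit sphere and continuous $\phi$, Gordon's inequality [23], [24] gives
$$\mathbb E\min_{w\in\mathcal T}\{\|Aw\|+\phi(w)\}\ge\sqrt m-1+\mathbb E\min_{w\in\mathcal T}\{\phi(w)-\langle g,w\rangle\}. \tag{5}$$
For a compact convex set $\mathcal K$, continuous convex $\phi$ and real $z$, the convex min-max theorem [24] gives
$$\mathbb P\Big(\min_{h\in\mathcal K}\{\|Ah\|+\phi(h)\}>z\Big)\le2\,\mathbb P\Big(\min_{h\in\mathcal K}\{(\|g'\|\|h\|-\langle g,h\rangle)_++\phi(h)\}\ge z\Big). \tag{6}$$
We also use Gaussian concentration and the standard singular value bounds [25]: $\mathbb E\|A\|\le\sqrt n+\sqrt m$, and w.h.p. the $m$ singular values of $A$ lie within $\sqrt m+o(\sqrt n)$ of $\sqrt n$.

**Lemma 1.** *For every $x$ and every $\zeta\in\partial R(x)$,*
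$$R(x)-R(\bar x)=F-\mu r(1-\cos\vartheta)+\tfrac b2(r-1)^2=F-\tfrac\mu2t^2+\tfrac a2(r-1)^2, \tag{7}$$
$$\langle\zeta,h\rangle\ge F-\mathcal E,\qquad\text{where }\ \mathcal E:=a(1+r)(1-\cos\vartheta)-bt^2\le2at. \tag{8}$$

*Proof.* Identity (7) follows by expansion, using $t^2=(r-1)^2+2r(1-\cos\vartheta)$. Convexity gives $\langle\xi,h\rangle\ge\|x\|_1-\|\bar x\|_1$. Moreover,
$$\langle-a\omega+bx,h\rangle=-\mu\langle\bar x,h\rangle-a\langle\omega-\bar x,h\rangle+bt^2,$$
and $\langle\omega-\bar x,h\rangle=(1+r)(1-\cos\vartheta)$. This last quantity is at most $2t$, since $\|\omega-\bar x\|\le2$. ∎

### B. A uniform growth inequality

Let $X_i=\sqrt s\,\bar x_i$, and let $X$ be $X_i$ at a uniformly random $i\in S$, independent of $G$. Then $\mathbb EX^2=1$ and $\mathbb E|X|=\tau_n$. A *test* is a measurable function $V=V(X,G)$ with values in $[-1,1]$. We associate with it the numbers
$$\ell_V=\mathbb E[VX],\qquad W_V^2=K^2-\kappa^2+\mathbb EV^2-\tfrac2\lambda\mathbb E[VG]-\ell_V^2. \tag{9}$$
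The second is at least $\mathbb E(V-G/\lambda)^2-\ell_V^2\ge0$.

**Lemma 2.** *Let $\delta>\delta_*$. W.h.p., for all tests $V$ and all $x\in\mathbb R^n$,*
$$\frac{\|x\|_1}{\sqrt s}+N\ge\ell_Vx_\parallel-W_Vx_\perp+(K+3\Delta)t. \tag{10}$$
*In particular, w.h.p., for all $x$,*
$$F+N\ge D+2\Delta t. \tag{11}$$

*Proof.* For $t>0$ and $\chi\in[0,\pi]$, let $f(t,w)=(\|\bar x+tw\|_1-\|\bar x\|_1)/(t\sqrt s)$ and
$$\Phi(t,\chi)=\min\Big\{f(t,w)+\frac{\|Aw\|}{\lambda\sqrt s}:\ \|w\|=1,\ \langle w,\bar x\rangle=\cos\chi\Big\}.$$
Given $V$, put $v_i=V(X_i,g_i)$ on $S$ and $v_i=\operatorname{clip}(g_i/\lambda)$ off $S$. Let $z=(v-g/\lambda)/\sqrt s$. Since $\|v\|_\infty\le1$,
$$f(t,w)-\frac{\langle g,w\rangle}{\lambda\sqrt s}\ge\langle z,w\rangle+\frac{\langle v,\bar x\rangle/\sqrt s-\tau_n}{t}.$$
We have $\mathbb E\langle z,\bar x\rangle=\mathbb E\langle v,\bar x\rangle/\sqrt s=\ell_V$ and, uniformly in $V$,
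$$\mathbb E\|z\|^2=\mathbb E(V-G/\lambda)^2+\frac{n-s}{s\lambda^2}M_2=W_V^2+\ell_V^2+o(1).$$
By Jensen's inequality, the component of $z$ orthogonal to $\bar x$ has expected norm at most $W_V+o(1)$. Since $\sqrt m/(\lambda\sqrt s)\to K+4\Delta$, inequality (5) yields, uniformly in $t,\chi,V$,
$$\mathbb E\Phi(t,\chi)\ge K+4\Delta+\ell_V\cos\chi-W_V\sin\chi+\frac{\ell_V-\tau_n}t-o(1). \tag{12}$$

We claim that w.h.p. $\Phi\ge\mathbb E\Phi-\Delta/2$ for all $(t,\chi)$. In $\chi$, the function $\Phi$ is Lipschitz with constant $\sqrt{n/s}+\|A\|/(\lambda\sqrt s)$, which is $O(1)$ both w.h.p. and in expectation. It therefore suffices to treat boundedly many values of $\chi$.

In $t$, the function $\Phi$ is continuous and nondecreasing, is constant for $t\le\min_S|\bar x_i|$, and varies by at most $2\sqrt{n/s}$. Fix $\epsilon>0$ and split $[\min_S|\bar x_i|,\infty)$ into $O(1/\epsilon)$ intervals on which $\mathbb E\Phi$ varies by at most $\epsilon$. As $\Phi$ is $(\lambda\sqrt s)^{-1}$-Lipschitz in $A$, w.h.p. $\Phi\ge\mathbb E\Phi-\epsilon$ at all left endpoints. Monotonicity then gives $\Phi\ge\mathbb E\Phi-2\epsilon$ for every $t>0$, which proves the claim.

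Applying the claim and (12) to $w=h/t$, and multiplying by $t$, gives (10). The test $V=\operatorname{sign}X$ has $\ell_V=\tau_n$ and $W_V\to W_0$, which gives (11). ∎

### C. The local threshold

The next result follows the conic arguments of [3], [4]. Part (a) is the converse for all later theorems.

**Theorem 3.** *For all $a,b\ge0$, the following statements hold.*

*(a) If $\delta<\delta_*$, then w.h.p. $\bar x$ is not a stationary point of (1).*

*(b) If $\delta>\delta_*$, then w.h.p. $\bar x$ is a strict local minimizer. It is the unique global minimizer if $\mu\le0$.*

*Proof.* (a) The set $\mathcal Z=\sqrt s\,\partial R(\bar x)$ consists of the vectors $z$ with $z_i=\operatorname{sign}X_i-\mu X_i$ on $S$ and $|z_i|\le1$ off $S$. Here $\|z_S\|^2/s\to\kappa^2>0$. Let $\mathcal C$ be the closed convex cone generated by $\mathcal Z$. For $l\ge0$ put
$$J(l)=\frac1n\operatorname{dist}^2(g,l\mathcal Z)=\frac1n\|g_S-lz_S\|^2+\frac1n\sum_{i\notin S}(|g_i|-l)_+^2 .$$
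This function is strongly convex with modulus bounded away from zero. By (2) and (3), $J(\lambda)\to\delta_*$ and $J'(\lambda)\to0$ in $L^2$. Hence $\mathbb E\min J\ge\delta_*-o(1)$, and the projection of $g$ onto $\mathcal C$ has mean squared norm at most $(1-\delta_*+o(1))n$.

The space $(\ker A)^\perp$ is distributed as the kernel of an $(n-m)\times n$ Gaussian matrix $B$. By (5) with $\phi=0$ and concentration, w.h.p. every unit vector $w\in\mathcal C$ satisfies
$$\|Bw\|\ge\big(\sqrt{1-\delta}-\sqrt{1-\delta_*}-o(1)\big)\sqrt n>0.$$
Thus $(\ker A)^\perp$ misses $\mathcal Z$.

(b) By (7) and (11), $R(x)-R(\bar x)\ge2\Delta t-\mu t^2/2$ for all feasible $x$. ∎

**Remark 4.** Theorem 3 has two consequences for the choice of penalty.

First, the range $\alpha\le1$ of [15], [22] corresponds to $a\to0$. The term $a\|x\|$ then changes $R(x)-R(\bar x)$ by $o(1)t$, so the exact threshold is (2) with $\kappa^2=1+2b\tau+b^2\ge1$. Crossing the DT curve requires $\alpha$ of order at least $\sqrt s$.

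Second, consider any penalty that is a $C^1$ function of $(\|x\|_1,\|x\|_2)$ with positive first partial derivative. If $\bar x$ is a local minimizer, then $(\ker A)^\perp$ meets $\mathcal Z$ for some value of $\mu$ determined by the penalty and $\bar x$. By rotation invariance and scaling, the probability of this event is a nonincreasing function of $\|z_S\|$, and $\|z_S\|^2\ge s(1-\tau_n^2)$. So for $\tau<1$, no such penalty succeeds below $\delta_*(\rho,\sqrt{1-\tau^2})$.

To control all stationary points we test subgradients against $h$, as in [12].

**Definition 5.** For $\delta>\delta_*$, the landscape is *benign* if
$$\langle\zeta,h\rangle+N\ge\Delta t\qquad\text{for all }x\in\mathbb R^n\text{ and }\zeta\in\partial R(x). \tag{13}$$

Under (13), no feasible $x\ne\bar x$ is stationary. Integrating along the segment from $\bar x$ to a feasible $x$ also gives
$$R(x)\ge R(\bar x)+\Delta t. \tag{14}$$
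Hence $\bar x$ is the unique global minimizer and the only stationary point.

## III. Exact Recovery for Gaussian Scale Mixtures

In this section we make the following assumption on the amplitudes.

**(M)** The law of $X$ converges weakly to that of $\Sigma Z$, where $Z\sim N(0,1)$ and $\Sigma\ge0$ is independent of $Z$, with $\sigma:=\mathbb E\Sigma>0$.

This holds almost surely when the nonzero entries are i.i.d. centered Gaussian, Laplace, or Student with finite variance. Since $\mathbb EX^2=1$, we have $\sigma\le1$ and $\tau=\sigma\sqrt{2/\pi}<0.8$. In particular $W_0\ge\sqrt{1-\tau^2}>0.6$.

The quantity $r(1-\cos\vartheta)=\|x\|-\langle x,\bar x\rangle$ is the gap between the Euclidean norm and its tangent at $\bar x$. The next lemma shows that the $\ell_1$ norm acquires a fixed multiple of this curvature, however close $\delta$ is to $\delta_*$.

**Lemma 6.** *Assume (M) and $\delta>\delta_*$. Let $0<c\le\min\{\tau,0.6\}$ satisfy*
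$$c\tau\Big(1+\frac{1+\kappa^2j}{\lambda^2}\Big)-(c\tau)^2\le\frac2\pi\Big(\frac13+\frac1{\lambda^2}\Big). \tag{15}$$
*Then w.h.p., for all $x$,*
$$F+N\ge D+cr(1-\cos\vartheta)+\Delta t. \tag{16}$$

*Proof.* *Step 1: a scalar inequality.* For $\beta>0$ let
$$T(\beta)=\mathbb E[Z\operatorname{clip}(Z/\beta)]=\frac{\mathbb P(|Z|<\beta)}\beta,\qquad U(\beta)=1-\mathbb E\operatorname{clip}(Z/\beta)^2=\mathbb E\Big(1-\frac{Z^2}{\beta^2}\Big)_+ .$$
The function $T$ decreases from $\sqrt{2/\pi}$ to $0$, and $T'=-\beta^{-2}\mathbb E[Z^2;|Z|<\beta]=-\beta U'/2$. Since $|Z|$ has a decreasing density, $U\ge\frac23\mathbb P(|Z|<\beta)=\frac23\beta T$. Therefore $(\frac34U^2+T^2)'=U'(\frac32U-\beta T)\ge0$, and
$$U\ge\tfrac2{\sqrt3}\sqrt{2/\pi-T^2}. \tag{17}$$

*Step 2: tests for the limiting law.* Let $P^2=\sigma^{-2}(\frac13+\lambda^{-2})$. Given $\ell\in(-\tau,\tau)$, put
$$q=\sqrt{\tau^2-\ell^2},\qquad(q_1,q_2)=\frac q{\sigma P}\Big(\frac1\lambda,\frac1{\sqrt3}\Big).$$
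Then $0<\ell^2+q_1^2=\tau^2-q_2^2<\tau^2$. We can thus choose $\beta$ and $\varphi$ with $\sigma T(\beta)(\cos\varphi,\sin\varphi)=(\ell,q_1)$. By rotation invariance and (17), the variable $V=\operatorname{clip}((Z\cos\varphi+G\sin\varphi)/\beta)$ satisfies
$$\mathbb E[V\Sigma Z]=\ell,\qquad\mathbb E[VG]=\frac{q_1}\sigma,\qquad\mathbb EV^2\le1-\frac{2q_2}{\sqrt3\,\sigma}.$$
Evaluating (9) with $\Sigma Z$ in place of $X$ gives
$$W_V^2\le W_0^2+q^2-2Pq. \tag{18}$$

*Step 3: one test for each angle.* Fix $\vartheta\in(0,\pi)$, write $k=1-\cos\vartheta$, and take $\ell=\tau-ck$. Then
$$q^2=c\big[\tau\sin^2\vartheta+(\tau-c)k^2\big]=c^2\sin^2\vartheta+2c(\tau-c)k .$$
By (4), condition (15) says that $P^2\ge c(W_0^2/\tau+\tau-c)$. The Cauchy–Schwarz inequality and the first expression for $q^2$ give
$$Pq\ge cW_0\sin\vartheta+c(\tau-c)k .$$
Substituting this and the second expression into (18) gives $W_V^2\le(W_0-c\sin\vartheta)^2$. As $c\le W_0$, we obtain $W_V\le W_0-c\sin\vartheta$. For every $x$ at angle $\vartheta$, it follows that
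$$\ell x_\parallel-W_Vx_\perp\ge\tau x_\parallel-W_0x_\perp+cr(1-\cos\vartheta). \tag{19}$$

*Step 4: finite $n$.* If $t\le2\Delta$, then $cr(1-\cos\vartheta)\le t^2/2\le\Delta t$, so (11) gives (16).

For $t>2\Delta$, take a finite $\epsilon$-net of angles in $(0,\pi)$. Replace each corresponding $V$ by $\mathbb E[V\mid\Sigma Z,G]$, which preserves $\ell$ and does not increase $W_V$. Approximate the result in $L^2$ by a continuous function with values in $[-1,1]$. By (M) and $\mathbb EX^2=1$, for large $n$ these tests satisfy $|\ell_V-(\tau-ck)|\le\epsilon$ and $W_V\le W_0-c\sin\vartheta+\epsilon$ at their net angles.

Using the nearest net angle in (10), the computation (19) gives
$$F+N\ge D+cr(1-\cos\vartheta)+3\Delta t-C\epsilon(1+r)$$
with an absolute constant $C$. Since $1+r\le(1+1/\Delta)t$, a small $\epsilon$ yields (16). ∎

To check (15) we need bounds on $j$. Gaussian integration by parts gives $M_3+\lambda M_2=2M_1$. Together with $M_2^2\le M_1M_3$, this gives $j+j^2/\lambda^2\le2$. Since $j^2/\lambda^2\ge j/2-\lambda^2/16$, we conclude that
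$$j\le2\qquad\text{and}\qquad j\le\frac43+\frac{\lambda^2}{24}. \tag{20}$$

**Theorem 7 (Exact phase transition).** *Assume (M), let $\rho\in(0,1)$ be arbitrary, and let $\delta>\delta_*$.*

*(a) W.h.p. $\bar x$ is the unique global minimizer of (1), provided that*
$$0<\mu\le\tau,\qquad\mu\tau\le0.3,\qquad\mu\tau(1+2\kappa^2)\le2/\pi. \tag{21}$$

*(b) If $0\le b\le a\le\tau/8$, then w.h.p. the landscape is benign.*

*In both cases the threshold is exact: for $\delta<\delta_*$, w.h.p. $\bar x$ is not stationary.*

*Proof.* The last assertion is Theorem 3(a).

(a) Take $c=\mu$, so that $c\le\sqrt{0.3}<0.6$. We have $\mu\tau-(\mu\tau)^2\le0.21<2/(3\pi)$. Together with $j\le2$ and (21), this gives (15). By (7) and (16), $R(x)-R(\bar x)\ge\Delta t$ for all feasible $x$.

(b) Here $0\le\mu\le\tau/8$, so $0.92\le\kappa\le1$. Take $c=5\tau/12$ and put $z=c\tau\le0.266$. Then $\frac{25}{24}z-z^2<0.207<2/(3\pi)$ and $\frac73z<2/\pi$. The second bound in (20) therefore gives (15). By (8) and (16),
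$$\langle\zeta,h\rangle+N\ge\Delta t+D-\frac{7\tau}{24}\Big(\frac37-r\Big)(1-\cos\vartheta). \tag{22}$$
We distinguish three cases.

**Case 1: $r\ge3/7$.** Inequality (13) is immediate from (22).

**Case 2: $r<3/7$ and $\cos\vartheta\ge0$.** Then $t\le\sqrt{1+r^2}<1.09$. Also $e_2^2=1-p^2\ge(1-\tau^2)/\kappa^2\ge0.36$. The angle $\psi$ between $u$ and $e$ satisfies
$$t\sin\psi=|(x_\parallel-1)e_2-x_\perp e_1|\ge e_2-r\ge0.6-r .$$
Using $K\ge\kappa\ge0.92$ and $(0.6-r)^2\ge4(0.6-\frac37)(\frac37-r)$, we get
$$D=Kt(1-\cos\psi)\ge\frac K{2t}(0.6-r)^2\ge0.28\Big(\frac37-r\Big).$$
Since $7\tau/24<0.24$, inequality (22) gives (13).

**Case 3: $r<3/7$ and $\cos\vartheta<0$.** Use the test $V=0$, for which $\ell_V=0$ and $W_V^2=K^2-\kappa^2$. By Cauchy–Schwarz, $Kt\ge W_Vx_\perp+\kappa(1-x_\parallel)$. Hence (10) gives
$$\|x\|_1/\sqrt s+N\ge\kappa(1-x_\parallel)+3\Delta t .$$
In this case $\langle x,h\rangle\ge0$ and $\langle\omega,h\rangle=r+|\cos\vartheta|\le1+r|\cos\vartheta|=1-x_\parallel$. Therefore
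$$\langle\zeta,h\rangle+N\ge(\kappa-a)(1-x_\parallel)-\tau_n+3\Delta t\ge0.82-\tau_n+3\Delta t,$$
and $\tau_n<0.8$ for large $n$. ∎

The function $\mu\mapsto\mu(1+2\kappa^2)$ has derivative $3-8\tau\mu+6\mu^2>0$, so (21) describes an interval of $\mu$. For Gaussian amplitudes this interval contains $(0,3/8]$. For $\tau\le1/2$ it is all of $(0,\tau]$, because $\tau^2(3-2\tau^2)\le5/8<2/\pi$.

**Corollary 8.** *Assume (M) with $\tau\le1/2$. Both problem (1) with $\mu=\tau$ and $\ell_1/\ell_2$ minimization have the exact threshold $\delta_*(\rho,\sqrt{1-\tau^2})$. This is optimal among the penalties of Remark 4.*

*Proof.* Failure below this value is Remark 4, and success of (1) above it is Theorem 7(a). With $a=\tau$ and $b=0$, the proof of that theorem gives, for feasible $x\ne\bar x$,
$$\|x\|_1/\sqrt s-\tau_n\|x\|=R(x)-R(\bar x)+(\tau-\tau_n)(r-1)\ge(\Delta-o(1))t>0 .$$
So $\bar x$ uniquely minimizes the ratio. ∎

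**Remark 9.** The table evaluates (2) for Gaussian amplitudes. Since $\delta_*\sim2\kappa^2\rho\log(1/\rho)$ as $\rho\to0$, the value $\kappa^2$ is the limiting ratio to the BP count.

| Model | $\kappa^2$ | $\delta_*$ at $\rho=0.1$ |
|---|---|---|
| BP | 1 | 0.329 |
| $a=\tau/8$, $b=0$ (only stationary point) | 0.851 | 0.308 |
| $\mu=3/8$ (unique global minimizer) | 0.542 | 0.259 |
| Lower bound of Remark 4 | 0.363 | 0.223 |

The uniqueness statements above $\delta_*$ also hold for the equicorrelated Gaussian matrices tested in [15], [22]. Such a matrix has the form $\sqrt{1-\varrho}\,A+\sqrt\varrho\,g'\mathbf 1^\top$ with $0\le\varrho<1$. Projecting orthogonally to $g'$ shows that its kernel lies in that of a standard Gaussian matrix with $m-1$ rows.

## IV. Arbitrary Signals and the Role of the Ridge

The curvature in Lemma 6 comes from small entries of the signal, which can change sign under a small perturbation. A general signal may have none. The ridge then supplies the missing curvature in the one direction $e$ where $D$ vanishes.

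**Theorem 10.** *Let $\eta\in(0,1]$ and $\Theta=24/(\eta\sqrt\rho)$. Suppose that*
$$a\le\mathbb P(G\ge\Theta),\qquad(1-p^2+\eta)\,a\le b\le a .$$
*Then for every signal sequence, the landscape is w.h.p. benign if $\delta>\delta_*$, and $\bar x$ is w.h.p. not stationary if $\delta<\delta_*$.*

*For every $\rho$ and every $\tau>0$, there are such parameters, depending only on $\rho$ and $\tau$, with $\delta_*<\delta_*(\rho,1)$.*

*Proof.* The converse is Theorem 3(a), so let $\delta>\delta_*$. By (8), it suffices to show that $F+N\ge\mathcal E+\Delta t$. Note that $0\le\mu\le a\le\Theta^{-2}\le\eta^2/576$ and $K\ge\kappa\ge3/4$.

**Case 1: $\|u-e\|\ge\eta/4$.** Then $D\ge K\eta^2t/32\ge2at\ge\mathcal E$, and (11) applies.

**Case 2: $\|u-e\|<\eta/4$ and $t\le\eta/8$.** Since $r\ge x_\parallel\ge1-t$ and $t\le1/2$,
$$(1+r)(1-\cos\vartheta)=\Big(1+\frac1r\Big)\frac{x_\perp^2}{r+x_\parallel}\le\frac{2-t}{2(1-t)^2}\,x_\perp^2\le(1+4t)\,t^2u_2^2 .$$
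As $b\ge(e_2^2+\eta)a$, we obtain $\mathcal E\le at^2(4t+2\|u-e\|-\eta)\le0$. Again (11) applies.

**Case 3: $t>\eta/8$.** Let $\mathcal B=\{|X|\le2,\ G\operatorname{sign}X\le-\Theta\}$ and $q=\mathbb P(\mathcal B)$. Markov's inequality gives $q\ge\frac34\mathbb P(G\ge\Theta)\ge\frac34a$. Take $V=0$ on $\mathcal B$ and $V=\operatorname{sign}X$ elsewhere. Then
$$0\le\tau_n-\ell_V\le2q,\qquad\mathbb EV^2=1-q,\qquad\mathbb E[VG]\ge\Theta q .$$
By (9) and $\mu\le1/4$,
$$W_V^2+(\ell_V-\mu)^2=K^2-q+2\mu(\tau-\ell_V)-\tfrac2\lambda\mathbb E[VG]\le K^2-\frac{2\Theta q}\lambda+o(1).$$
Since $\lambda K\le\rho^{-1/2}$, the square root of the left side is at most $K-\Theta q\sqrt\rho+o(1)$. Now (10) and Cauchy–Schwarz give
$$F+N\ge(\ell_V-\tau_n)+(\ell_V-\mu)(x_\parallel-1)-W_Vx_\perp+(K+3\Delta)t\ge-2q+\frac{24qt}\eta+2\Delta t .$$
Because $t>\eta/8$, the right side is at least $8qt+2\Delta t\ge\mathcal E+2\Delta t$.

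For the last assertion, let $p_0>0$ be the value of $p$ at $\mu=0$. Take $\eta=p_0^2/4$ and $b=(1-p_0^2/2)a$. For small $a>0$, continuity gives $p^2\ge\frac34p_0^2$, so the hypotheses hold. Also $0<\mu<2\tau$, so $\kappa<1$. ∎

The useful window of ridge weights is therefore $1-p^2<b/a<1$. Its upper end is sharp because $b\ge a$ gives $\kappa\ge1$. The next theorem shows that its lower end is sharp too.

**Theorem 11.** *Suppose that $\mu<\tau$, $b<(1-p^2)a$, and $\min_{i\in S}|X_i|\ge x_0$ for a fixed $x_0>0$. Then there is $\epsilon>0$ such that, for $\delta_*<\delta<\delta_*+\epsilon$, w.h.p. $\bar x$ is a strict local minimizer of (1) but not a global one.*

*Proof.* Local minimality is Theorem 3(b). The hypotheses give $p>0$ and $\mu>ap^2$.

We may assume $\delta\le(1+\delta_*)/2$. Then w.h.p. the least singular value of $A$ is of order $\sqrt n$. Also $R$ is $O(1)$-Lipschitz on $\{\|x\|\le2\}$. Hence there is a constant $L\ge1/\lambda$, independent of $\delta$, such that w.h.p.
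$$R(\bar x+h')\le R(\bar x+h)+L\|Ah\|/\sqrt s\qquad\text{whenever }\|h\|\le1, \tag{23}$$
where $h'$ is the projection of $h$ onto $\ker A$.

For small $\theta>0$, let $\mathcal K=\{h:\|h\|\le2\theta,\ \langle\bar x,h\rangle\le-p\theta/2\}$. We apply (6) on $\mathcal K$ with $\phi=\sqrt s\,F/L$, which is convex in $h$. On its right side we use the trial vector $h^\circ=\theta H/(K\sqrt s)$, where
$$H_i=\begin{cases}g_i/\lambda-\operatorname{sign}X_i+\mu X_i,&i\in S,\\ g_i/\lambda-\operatorname{clip}(g_i/\lambda),&i\notin S.\end{cases}$$
The law of large numbers, (3) and (4) give, in probability,
$$\|h^\circ\|\to\theta,\qquad\langle\bar x,h^\circ\rangle\to-p\theta,\qquad\langle g,h^\circ\rangle/\sqrt s\to\theta\sqrt{\delta_*/\rho}.$$
In particular $h^\circ\in\mathcal K$ w.h.p. At $x=\bar x+h^\circ$, separating the linear part of $F$ from the cost of sign changes gives
$$F\le\frac\theta{Ks}\Big[\sum_{i\in S}(\operatorname{sign}X_i-\mu X_i)H_i+\sum_{i\notin S}|H_i|\Big]+\frac2s\sum_{i\in S}\Big(\frac\theta K\Big(1+\frac{|g_i|}\lambda\Big)-x_0\Big)_+ .$$
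The first term tends to $\frac\theta K\big(-\kappa^2+\frac{1-\rho}{\rho\lambda}M_1\big)=0$. The second is w.h.p. $O(\theta^3)$, since $(z-x_0)_+\le z^3/x_0^2$ for $z\ge0$.

Suppose that $L(\sqrt\delta-\sqrt{\delta_*})/\sqrt\rho\le\theta^2$. By (6), w.h.p. some $h\in\mathcal K$ satisfies
$$F+L\|Ah\|/\sqrt s\le C\theta^3,$$
with $C$ independent of $\theta$ and $\delta$. For this $h$, inequality (11) gives $D\le C\theta^3$. Since $p\theta/2\le t\le2\theta$, it follows that $\|u-e\|=O(\theta)$, and so $r-1=-pt+O(\theta^2)$. By (7) and (23),
$$R(\bar x+h')-R(\bar x)\le-\tfrac12(\mu-ap^2)t^2+O(\theta^3).$$
This is negative for small $\theta$. Fixing such a $\theta$ determines $\epsilon$. ∎

**Remark 12.** Theorem 11 applies to $\ell_1-\alpha\ell_2$ with any $0<a<\tau$. Thus, for signals such as those with entries $0,\pm1$, the ridge is necessary to attain (2).

This benefit differs from the grouping effect that motivates [22]. If columns $i$ and $k$ of a matrix coincide, a stationary point $x\neq0$ has $\zeta_i=\zeta_k$, which forces $x_i=x_k$ when $b>a/r$. When $b<a/r$ and $x_i=x_k\ne0$, moving mass between these coordinates decreases $R$ to second order. At the norm of the signal, grouping therefore holds for $\mu<0$ and fails for $\mu>0$, whereas crossing the DT curve requires $\mu>0$.

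## V. DC Algorithm and Stable Recovery

We use the DC decomposition of [22], whose subtracted part is $Q(x)=a\|x\|+\frac b4\|x\|^2$. For problem (1), DCA picks $\omega^k\in\partial\|x^k\|_2$ and sets
$$x^{k+1}\in\arg\min_{Ax=y}\Big\{\frac{\|x\|_1}{\sqrt s}+\frac{3b}4\|x\|^2-\Big\langle a\omega^k+\frac b2x^k,x\Big\rangle\Big\}. \tag{24}$$

**Theorem 13 (Finite termination).** *Under the hypotheses of Theorem 7(b) or Theorem 10, with $\delta>\delta_*$, the following holds w.h.p. For every $x^0\in\mathbb R^n$, the iterates (24) exist and $x^k=\bar x$ whenever*
$$k>1+\frac1{\Delta^2}\Big(\frac{4a}{\sqrt\delta}+b\Big)\Big(2a+\frac b4\|x^0-\bar x\|^2\Big).$$

*Proof.* Up to a constant, the objective in (24) equals $R+B_k$, where
$$B_k(x)=a(\|x\|-\langle\omega^k,x\rangle)+\tfrac b4\|x-x^k\|^2\ge0$$
is the Bregman divergence of $Q$. By (14), a minimizer exists. Comparing $x^1$ with $\bar x$ gives
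$$R(x^1)-R(\bar x)\le B_0(\bar x)\le2a+\tfrac b4\|x^0-\bar x\|^2 .$$

Every feasible point has the same projection onto $(\ker A)^\perp$ as $\bar x$, and so has norm at least $\sqrt\delta/2$ w.h.p. For $k\ge1$, write $d_k=\|\omega^{k+1}-\omega^k\|$ and $d_k'=\|x^{k+1}-x^k\|$. Comparing $x^{k+1}$ with $x^k$ gives
$$R(x^k)-R(x^{k+1})\ge B_k(x^{k+1})\ge\frac{a\sqrt\delta}4d_k^2+\frac b4d_k'^2. \tag{25}$$
By optimality in (24), some $\zeta\in\partial R(x^{k+1})$ satisfies
$$\zeta+a(\omega^{k+1}-\omega^k)+\tfrac b2(x^{k+1}-x^k)\perp\ker A .$$
If $x^{k+1}\ne\bar x$, then (13) implies $\Delta\le ad_k+\frac b2d_k'$. By (25) and Cauchy–Schwarz,
$$\Delta^2\le\Big(\frac{4a}{\sqrt\delta}+b\Big)\big(R(x^k)-R(x^{k+1})\big).$$
Summing over $k$ bounds the number of such steps. Once an iterate equals $\bar x$, (14) and (25) keep the sequence there. ∎

Inequality (13) also holds off the feasible set, so it applies to the penalized model of [22].

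**Theorem 14 (Stable recovery).** *Suppose that the landscape is benign and $y=A\bar x+w$ with $\|w\|\le\varepsilon$. Let $\Lambda>0$, and let $x$ be any stationary point of $\frac12\|Ax-y\|^2+\Lambda R(x)$. Then*
$$\|x-\bar x\|\le\frac1{4\Lambda\Delta}\Big(\varepsilon+\frac\Lambda{\lambda\sqrt s}\Big)^2 .$$
*For $\Lambda=\lambda\sqrt s\,\varepsilon$, the bound equals $(4+o(1))\,\varepsilon/(\sqrt m-\sqrt{\delta_*n})$.*

*Proof.* Stationarity means that $A^\top(Ah-w)+\Lambda\zeta=0$ for some $\zeta\in\partial R(x)$. Taking the inner product with $h$ and using (13) gives
$$\Lambda\Delta t\le\Big(\varepsilon+\frac\Lambda{\lambda\sqrt s}\Big)\|Ah\|-\|Ah\|^2 .$$
Maximizing the right side over $\|Ah\|$ proves the claim. ∎

**Remark 15.** Exact tuning is unnecessary. Since $|\langle\omega,h\rangle|\le t$ and $\langle x,h\rangle\ge-t$, inequality (13) persists with margin $\Delta/2$ if $a$ changes by at most $\Delta/4$ and $b$ increases by at most $\Delta/4$. In particular, the norm of the signal, which enters $b$, can be replaced by a slight inflation of its consistent estimate $\|y\|/\sqrt m$.

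## VI. Conclusion

In the parameter ranges above, the Gaussian phase transition of DCEN is exactly (2), and suitable parameters place it strictly below the DT curve. In the ranges of Theorems 7(b) and 10, local optimality, global optimality, uniqueness of the stationary point and success of DCA from every starting point all begin at the same number of measurements.

The results concern a fixed signal and do not cover all parameters. The gain that Theorem 10 certifies for arbitrary signals is very small, in contrast with the gains of Theorem 7. The global threshold remains open beyond (21) and in the regime of Theorem 11. We also do not know whether DCA finds the global minimizer throughout (21).
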